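# The gain from combining real and artificial data in fixed design regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that artificial data of known accuracy are available in addition to $n$ real observations. Rates of convergence suggest that the worse of the two data sets may as well be discarded. We determine what this view misses: the amount by which the real data can reduce the error of the artificial data. For Gaussian errors, this gain is governed by the evidence which the real data provide against the artificial data. The correspondence holds for all regression functions simultaneously, is realized by penalized least squares, and has sharp constants. We compute the order of the minimax gain for Besov classes and for monotone functions, and its exact asymptotics for Sobolev ellipsoids.

In a series of $T$ experiments, each supplying the artificial data for the next, the gains accumulate to new rates of convergence. For spatially homogeneous classes and for monotone functions, the accuracy of the artificial data is all one needs to know in order to reach the rate of the pooled real data. For spatially inhomogeneous Besov classes this fails. For functions of bounded variation and $T\le n$, the best guarantee has order $n^{-2/3}T^{-1/3}$ instead of $(nT)^{-2/3}$, and weighted least squares attains it.

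*AMS classification:* Primary 62G08; secondary 62C20, 62G10.

*Key words and phrases:* Artificial data, fixed design regression, least squares, minimax risk, rate of convergence.

## 1 Introduction

We observe real data
$$Y_i=m(x_i)+W_i\qquad(i=1,\dots,n),$$
where $x_i=i/n$ and the $W_i$ are independent $N(0,\sigma^2)$ variables with known variance. Errors are measured by $\|f\|^2=\frac1n\sum_{i=1}^nf(x_i)^2$. We identify a function on the design with its coefficient vector in an orthonormal basis $e_1,\dots,e_n$. Then $\|\cdot\|$ is the Euclidean norm, and
$$Y=m+\varepsilon\xi,\qquad \varepsilon^2=\sigma^2/n,\tag{1}$$
with $\xi$ standard normal in $\mathbb R^n$.

We are also given artificial data $g(x_1),\dots,g(x_n)$, independent of $\xi$. All that we know about them is a bound on $\mathbf E\|g-m\|^2$.

### 1.1 The gain from using both data sets

For a weight $w\in[0,1]$ and a *penalty* $J$, that is, a proper lower semicontinuous convex function, consider
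$$\hat m=\arg\min_f\Big(w\|Y-f\|^2+(1-w)\|g-f\|^2+J(f-g)\Big).\tag{2}$$
If $J(f-g)$ is zero for $f$ in a closed convex class and infinite otherwise, this is the estimate of Furer, Kohler and Krzyżak (2012). Their error bound is optimized by $w=0$ or $w=1$, so it shows no benefit from mixing. Their simulations do show one. It is natural to ask how large the benefit can be, and whether least squares captures it.

The answer affects more than constants. Artificial data typically come from an earlier experiment, and the new estimate can in turn supply them for the next one. With $w\in\{0,1\}$, such a series never improves on a single experiment. Moreover, a bound with a constant greater than one in front of $\|g-m\|^2$ cannot usefully be iterated.

We therefore study, for fixed $g$, the *gain* of an estimate,
$$G(\hat m,m)=\|g-m\|^2-\mathbf E_m\|\hat m-m\|^2 .$$
For a class $\mathcal F$ we define
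$$R(\delta^2)=\inf_{\hat m}\ \sup\ \mathbf E\|\hat m(Y,g)-m\|^2,\qquad \Delta(\delta)=\delta^2-R(\delta^2).\tag{3}$$
The infimum is over all estimates. The supremum is over all $m\in\mathcal F$ and all random $g$, independent of $\xi$, with $\mathbf E\|g-m\|^2\le\delta^2$. We call $\Delta$ the *minimax gain*. Clearly $R$ is nondecreasing and $0\le\Delta(\delta)\le\delta^2$.

### 1.2 Discussion of related results

Minimax bounds with auxiliary samples or predictors were obtained by Cai and Pu (2024), Zhou (2026) and Wu et al. (2026). They determine risks up to constant or logarithmic factors, which leaves even the order of $\Delta$ open. Jain, Montanari and Sasoglu (2024) analyze weighted estimates in several models and relate their benefit to Stein's phenomenon. Repeated training on synthetic data is studied in other models by Amin et al. (2026) and Bakshi and Chakraborty (2026).

Relations between estimation error and Kullback–Leibler divergence are classical; see Yang and Barron (1999) and Guo, Shamai and Verdú (2005). They lead to Bayes estimates and their averages, which need not have the form (2). Convex penalties can indeed be strictly worse than Bayes estimates (Celentano and Montanari (2022)). We obtain the form (2) by combining the contraction theorem of Caffarelli (2000) with the determinant argument familiar from transport proofs of the inequality of Talagrand (1996). Our measure of evidence is that of Grünwald, de Heide and Koolen (2024). The converse part of Theorem 1 uses the split likelihood ratio of Wasserman, Ramdas and Balakrishnan (2020).

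Our least favorable priors come from nonparametric testing; see Ermakov (1990), Lepski and Spokoiny (1999) and Ingster and Suslina (2003). The recursion in Theorem 4 is a projected stochastic gradient method, and its one-step inequality adapts a standard argument (cf. Nemirovski et al. (2009)). Zhang and Simon (2022) show that a linear recursion can attain the pooled rate on Sobolev ellipsoids.

### 1.3 Outline

Section 2 treats one experiment and Section 3 a series of experiments. The proofs are in Section 4, except for a lemma on monotone functions, which is proved in the Appendix.

Throughout, $c$ denotes positive constants which may change from line to line. They may depend on $\sigma$ and on the parameters of the function class, but not on $n$, $\delta$ or the number $T$ of experiments. The same applies to the constants hidden in $\asymp$.

## 2 Main results

Fix $g$. An *e-variable* is a statistic $S=S(Y)\ge0$ with $\mathbf E_gS\le1$. Large values of $S$ speak against the hypothesis $m=g$, and $\mathbf E_m\log S$ is the expected evidence against it.

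We write $G_\beta$ for the gain when $\varepsilon^2$ in (1) is replaced by $\varepsilon^2/\beta$. This corresponds to having a fraction $\beta$ of the real data.

**Theorem 1.**

*a) For every e-variable $S$ and every $w\in(0,1]$ there is a penalty such that the estimate (2) satisfies*
$$G(\hat m,m)\ge 2w\varepsilon^2\,\mathbf E_m\log S\qquad\text{for all }m\in\mathbb R^n.$$

*b) For every estimate $\tilde m$ and every $\beta\in(0,1)$ there is an e-variable $S$ such that*
$$2\varepsilon^2\,\mathbf E_m\log S\ge(1-\beta)\,G_\beta(\tilde m,m)\qquad\text{for all }m\in\mathbb R^n.$$

*c) Consequently, for every estimate $\tilde m$ some estimate of the form (2) satisfies*
$$G(\hat m,m)\ge(1-\beta)\,G_\beta(\tilde m,m)\qquad\text{for all }m\in\mathbb R^n.$$
*If $1-\beta$ is replaced by any larger number, this is false for all large $n$.*

**Remark 1.** No function class appears in Theorem 1, so it applies to every class. For example, least squares recovers at least half of the gain which an arbitrary method achieves with half of the real data. Part c) uses $w=1$, in which case the artificial data enter through $J(f-g)$. The penalty in Theorem 1 comes from an existence argument, whereas the estimates in Theorem 2 below are explicit.

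Since e-variables can be averaged, tuning parameters cost very little.

**Corollary 1.** *Let $\tilde m_1,\tilde m_2,\dots$ be arbitrary estimates, let $\pi_l>0$ with $\sum_l\pi_l\le1$, and let $\beta\in(0,1)$. Some estimate of the form (2) satisfies, for all $m$,*
$$G(\hat m,m)\ge\sup_l\Big((1-\beta)G_\beta(\tilde m_l,m)-\frac{2\sigma^2}{n}\log\frac1{\pi_l}\Big).$$

**Proof.** Take $S_l$ from Theorem 1 b), and apply Theorem 1 a) to $\sum_l\pi_lS_l$ with $w=1$. □

We turn to concrete classes. From now on $n$ is a sufficiently large power of two. For $0\le j\le\log_2n$, the *level* $f_{[j]}$ of $f$ consists of the coefficients with indices $2^{j-1}<i\le2^j$.

**Definition 1.** *Let $1\le q\le\infty$, $\nu=(1/q-1/2)_+$ and $p>\nu$. A closed convex class $\mathcal F$ is of type $(p,q)$, with constants $C_0,C_1>0$, if*

- *every $f\in\mathcal F$ satisfies $\|f_{[j]}\|_{\ell_q}\le C_12^{-j(p+1/2-1/q)}$ for all $j$, and*
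- *$\mathcal F$ contains every $f$ which is supported on one level $j$ and satisfies this bound with $C_0$ in place of $C_1$.*

This covers the Besov bodies with smoothness $p$ and integrability $q$. The Sobolev ellipsoid
$$\mathcal E_p=\Big\{f:\sum_ii^{2p}f_i^2\le1\Big\}$$
is of type $(p,2)$. In the Haar basis, the functions whose supremum norm and total variation are at most one form a class of type $(1,1)$. Classes with $q<2$ are spatially inhomogeneous.

**Theorem 2.** *For $0<\delta\le n^{-p/(2p+1)}$ set*
$$k=\max\{1,n\delta^2\},\qquad D(\delta)=\min\big\{n,\ (\delta k^\nu)^{-1/(p-\nu)}\big\}.$$

*a) For every class of type $(p,q)$,*
$$\Delta(\delta)\asymp\frac{n\delta^4}{D(\delta)}.\tag{4}$$

*b) For the class of nondecreasing functions with values in $[0,1]$, (4) holds with $p=1$ and $\nu=0$.*

*c) For $\mathcal E_p$, if $n\to\infty$, $\delta n^{p}\to\infty$ and $\delta n^{p/(2p+1)}\to0$, then*
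$$\Delta(\delta)=(1+o(1))\,\kappa_p\,\frac{\delta^{4+1/p}}{\varepsilon^2},\qquad \kappa_p=\frac{2(2p+1)}{(4p+1)^{1+1/(2p)}}.$$

**Remark 2.** a) Mixing always helps. The gain is a fixed fraction of $\delta^2$ exactly when $\delta^2$ is comparable to the error attainable from the real data. This is the regime in which Furer, Kohler and Krzyżak observed it.

b) The order (4) is attained by projecting $g$ onto the class and then using (2) with $w\asymp n\delta^2/D(\delta)$.

c) As long as $D(\delta)<n$, the gain reaches the order $1/n$ at $\delta^2\asymp n^{-(4p-2\nu)/(4p-2\nu+1)}$. As Theorem 1 suggests, this is the minimax rate of testing (Lepski and Spokoiny (1999)).

## 3 Application to a series of experiments

Consider independent experiments $Y^{(1)},\dots,Y^{(T)}$ of the form (1) with a common $m\in\mathcal F$. Each passes artificial data to its successor, together with a bound on their mean squared error. The best guarantees which can be propagated in this way are
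$$r_1=\inf_{\hat m}\sup_{m\in\mathcal F}\mathbf E\|\hat m(Y)-m\|^2,\qquad r_{t+1}=R(r_t).$$
For the classes of Theorem 2, pooling all real data would give the rate $\min\{(nT)^{-2p/(2p+1)},1/T\}$. The term $1/T$ appears because there are only $n$ design points.

**Theorem 3.**

*a) For every class of type $(p,q)$ and all $T\ge1$,*
$$r_T\asymp\min\Big\{n^{-\frac{2p}{2p+1}}\,T^{-\frac{2(p-\nu)}{2p+1}},\ \ (nT)^{-\frac{2(p-\nu)}{2(p-\nu)+1}},\ \ \frac1T\Big\}.\tag{5}$$
*Thus the pooled rate is attained for all $T$ if and only if $q\ge2$.*

*b) For the nondecreasing functions with values in $[0,1]$, $r_T\asymp\min\{(nT)^{-2/3},1/T\}$.*

*c) For $\mathcal E_p$, let $n,T\to\infty$ with $T=o(n^{2p})$. Then $r_T$ is asymptotically equal to the minimax risk for $\eta_pT$ pooled experiments, where*
$$\eta_p=\frac{(2p+1)^{2+1/(2p)}}{(p+1)(4p+1)^{1+1/(2p)}}.$$

For instance, $\eta_1\approx0.70$ and $\eta_2\approx0.80$. Monotone functions and functions of bounded variation have the same rate in one experiment. In a series of length $T\le n$, their guarantees decrease like $T^{-2/3}$ and $T^{-1/3}$, respectively.

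We next consider the estimate of Furer, Kohler and Krzyżak itself, with the class $\mathcal F$ as function space. Put $\hat m_0=0$ and
$$\hat m_t=\arg\min_{f\in\mathcal F}\Big(w_t\|Y^{(t)}-f\|^2+(1-w_t)\|\hat m_{t-1}-f\|^2\Big).\tag{6}$$
Let $\mathcal N(u,\mathcal F)$ be the covering number of $\mathcal F$ with respect to $\|\cdot\|$.

**Theorem 4.**

*a) Let $\mathcal F$ be any closed convex class with $\log\mathcal N(u,\mathcal F)\le Au^{-\alpha}$ for all $u>0$, where $0<\alpha<2$. For $w_t=1/t$,*
$$\sup_{m\in\mathcal F}\mathbf E\|\hat m_T-m\|^2\le c\,n^{-\frac2{2+\alpha}}\,T^{-\frac{2-\alpha}{2+\alpha}}.\tag{7}$$
*The same bound holds for $r_T$.*

*b) Let $\mathcal F=\mathcal E_p$ with $p>1/2$, and let $\alpha=1/p$. There is $c_0>0$ such that, for $T\le c_0n^p$ and arbitrary deterministic weights $w_t\in[0,1]$, the reverse of inequality (7) holds with another constant.*

**Remark 3.** a) Classes of type $(p,1)$ satisfy the entropy condition with $\alpha=1/p$ (Birgé and Massart (2000)). For them, (5) and (7) agree when $T\le\min\{n^p,n^{1/(2p-1)}\}$. In this range (6) gives the best possible guarantee, and so the exponent in (7) is the best that entropy and accuracy can ensure. On ellipsoids the same recursion is polynomially suboptimal, whatever deterministic weights are used.

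b) The lower bounds in Theorem 3 concern guarantees based on accuracy alone. They do not apply to procedures which exploit how the artificial data were produced. Theorem 4 b) concerns the actual error of (6).

## 4 Proofs

### 4.1 A transport lemma

Let $\mathcal P$ be the set of 1-Lipschitz maps $\mathbb R^n\to\mathbb R^n$ which are gradients of convex functions. It is convex and closed under locally uniform convergence. By Moreau (1965), every $h\in\mathcal P$ has the form
$$h(y)=\arg\min_f\big(\|y-f\|^2+J_h(f)\big)$$
for some penalty $J_h$.

Let $\varphi$ be the standard normal density on $\mathbb R^n$. We use the following form of the theorem of Caffarelli (2000); see also Chewi and Pooladian (2023). *If a probability density $e^{-V}$ has finite second moments and $V$ is smooth with $\nabla^2V\preceq I$, then some $\Phi\in\mathcal P$ transports $e^{-V}$ to $\varphi$.* By McCann (1997), such a map satisfies
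$$e^{-V}=(\varphi\circ\Phi)\det\nabla\Phi\qquad\text{almost everywhere.}\tag{8}$$

**Lemma 1.** *Let $m$ have a finitely supported distribution $\pi$, independently of $\xi$. Let $\varphi_\pi$ be the density of $Y=m+\xi$. Then some $h\in\mathcal P$ satisfies*
$$\mathbf E\|h(Y)-m\|^2\le2\,\mathbf E\log\frac{\varphi(\xi)}{\varphi_\pi(Y)}.$$

**Proof.** We have $-\nabla^2\log\varphi_\pi(y)=I-\operatorname{Cov}(m\mid Y=y)\preceq I$. Hence there is $\Phi\in\mathcal P$ such that $\Phi(Y)$ is standard normal. Since $0\preceq\nabla\Phi\preceq I$, the map $h(y)=y-\Phi(y)$ also belongs to $\mathcal P$.

Now $h(Y)-m=\xi-\Phi(Y)$, and Gaussian integration by parts gives
$$\mathbf E\|\xi-\Phi(Y)\|^2=2n-2\mathbf E\langle\xi,\Phi(m+\xi)\rangle=2\,\mathbf E\operatorname{tr}\big(I-\nabla\Phi(Y)\big).$$
Apply $1-\lambda\le-\log\lambda$ to the eigenvalues of $\nabla\Phi$. By (8), the right-hand side is at most
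$$-2\,\mathbf E\log\det\nabla\Phi(Y)=2\,\mathbf E\log\varphi(\Phi(Y))-2\,\mathbf E\log\varphi_\pi(Y).$$
Finally, $\Phi(Y)$ and $\xi$ have the same distribution. □

### 4.2 Proof of Theorem 1

By translation and scaling we may assume $g=0$ and $\varepsilon=1$.

**a)** Put $L(h,m)=\mathbf E_m\|h(Y)-m\|^2$ and
$$\rho(m)=\|m\|^2-2\,\mathbf E_m\log S=2\,\mathbf E_m\log\frac{\varphi(Y-m)}{S(Y)\varphi(Y)}.$$
Since $\int S\varphi\le1$, this is well defined with values in $[0,\infty]$. We look for $h\in\mathcal P$ with $L(h,\cdot)\le\rho$.

For finitely supported $\pi$, Jensen's inequality gives $\int\varphi_\pi\log\big(\varphi_\pi/(S\varphi)\big)\ge0$. Lemma 1 therefore provides $h\in\mathcal P$ with
$$\int L(h,m)\,\pi(dm)\le\int\rho(m)\,\pi(dm).\tag{9}$$

Fix $m_1,\dots,m_l$ with finite $\rho(m_i)$, and fix $\zeta>0$. The set
$$U=\{u\in\mathbb R^l:\ \text{some }h\in\mathcal P\text{ has }L(h,m_i)-\rho(m_i)\le u_i\text{ for all }i\}$$
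is convex and is preserved when coordinates are increased. If it did not contain $(\zeta,\dots,\zeta)$, separation would give a probability vector $\pi$ with $\sum_i\pi_iu_i\ge\zeta$ on $U$. This contradicts (9).

Thus the sets $\{h\in\mathcal P:L(h,m)\le\rho(m)+\zeta\}$, where $\rho(m)<\infty$ and $\zeta>0$, have the finite intersection property. On each of them $h(0)$ is bounded. By the Arzelà–Ascoli theorem and Fatou's lemma, each is compact for locally uniform convergence. Hence they have a common element $h$.

With $J(f)=w^2J_h(f/w)$, the estimate (2) equals $wh(Y)$. By convexity its risk is at most $(1-w)\|m\|^2+w\rho(m)$, which is the assertion.

**b)** Let $\xi'$ be an independent standard normal vector, and put
$$Y'=Y+\sqrt{(1-\beta)/\beta}\ \xi',\qquad Y''=Y-\sqrt{\beta/(1-\beta)}\ \xi'.$$
These vectors are independent and normal, with mean $m$ and covariances $I/\beta$ and $I/(1-\beta)$. Define
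$$\log S'=(1-\beta)\Big(\langle Y'',\tilde m(Y')\rangle-\tfrac12\|\tilde m(Y')\|^2\Big).$$
Conditioning on $Y'$ shows that $\mathbf E_0S'=1$, and that $2\mathbf E_m\log S'=(1-\beta)G_\beta(\tilde m,m)$ whenever this gain is finite. If it is $-\infty$, there is nothing to prove. Take $S=\mathbf E\{S'\mid Y\}$ and apply Jensen's inequality.

**c)** Only the sharpness remains. Fix $\zeta\in(0,1)$, and put
$$a^2=2(1+\zeta)\beta^{-1}\log n,\qquad b^2=2(1-\zeta)\log n.$$
Let $\tilde m(y)=ae_i$, where $i$ is the index of the largest coordinate of $y$. The maximum of $n$ independent standard normal variables is $(1+o_{\mathbf P}(1))\sqrt{2\log n}$. Therefore $G_\beta(\tilde m,ae_i)=(1-o(1))a^2$ for every $i$.

Let $K$ be uniform on $\{1,\dots,n\}$, and let $P_i$ be its posterior probabilities given $be_K+\xi$. Then $\mathbf E\sum_iP_i^2\le\mathbf E\max_iP_i$. The latter is the probability that coordinate $K$ is the largest, and it tends to zero. Hence, uniformly over all maps $h$,
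$$\mathbf E\|h(be_K+\xi)-ae_K\|^2\ge a^2\Big(1-\mathbf E\sum_iP_i^2\Big)=(1-o(1))a^2.$$
Every estimate (2) is a 1-Lipschitz function $h$ of $Y$. For such $h$, Minkowski's inequality yields
$$\big(\mathbf E\|h(ae_K+\xi)-ae_K\|^2\big)^{1/2}\ge(1-o(1))a-(a-b)=b-o(a).$$
So at some $ae_i$ its gain is at most
$$a^2\Big(1-\beta\frac{1-\zeta}{1+\zeta}+o(1)\Big).$$
Since $\zeta$ is arbitrary, the claim follows. □

### 4.3 Proof of Theorem 2

We need two lemmas.

**Lemma 2.** *Fix $g$, and divide $lN$ orthonormal vectors into $l$ groups of size $N$. Let $a^2=\delta^2/l\le c/n$. Suppose that $\mathcal F$ contains every function obtained by adding to $g$ one vector from each group, each multiplied by $a$ or $-a$. Then $\Delta(\delta)\le c\,n\delta^4/(lN)$.*

**Proof.** Let $\pi$ be the uniform distribution on these functions. All of them have distance $\delta$ from $g$, so it suffices to bound the $\pi$-average gain of an arbitrary estimate.

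Apply Theorem 1 b) with $\beta=1/2$ to the model with noise variance $\varepsilon^2/2$. In that model, let $\Lambda$ be the likelihood ratio of the $\pi$-mixture against $g$. By Jensen's inequality, used twice, the average gain is at most
$$2\varepsilon^2\mathbf E_g\{\Lambda\log S\}\le2\varepsilon^2\mathbf E_g\{\Lambda\log\Lambda\}\le2\varepsilon^2\log\mathbf E_g\Lambda^2.$$
The groups are independent, and so
$$\log\mathbf E_g\Lambda^2=l\log\Big(1+\frac{\cosh(2a^2/\varepsilon^2)-1}{N}\Big)\le\frac{c\,la^4}{N\varepsilon^4}.\qquad\square$$

**Lemma 3.** *Let $g$ be nondecreasing with values in $[0,1]$, and let $0<\delta\le1$. There is an orthogonal projection $P$ of rank at most $c\min\{n,1/\delta\}$ such that*
$$\|m-g\|^2\le9\|P(m-g)\|^2+\delta^2/2$$
*for all nondecreasing $m$ with values in $[0,1]$.*

Lemma 3 is proved in the Appendix. Write $D=D(\delta)$, and note that $k\le n^{1/(2p+1)}\le D$. The proof of Theorem 2 has three steps.

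*In the first step* we bound $\Delta$ from above in a) and b). For a), let $D'$ be the largest power of two not exceeding $c_1D$, where $c_1\le1/2$ is a small constant. If $D'<2k$, then $D\le ck$. Since $n$ is large, this forces $k=n\delta^2$, and the bound $\Delta\le\delta^2$ suffices.

Otherwise apply Lemma 2 with $g=0$ to the level with $D'=lN$ coefficients.

- If $q<2$, let $l$ be the power of two in $[k,2k)$. The perturbations have $\ell_q$ norm $\delta l^\nu\le2D^{-(p-\nu)}$.
- If $q\ge2$, let $l=D'$. Their $\ell_q$ norm is at most $D^{-p}(D')^{1/q-1/2}$.

In both cases $a^2\le1/n$, and the perturbations belong to $\mathcal F$ if $c_1$ is small. This gives $\Delta\le cn\delta^4/D$.

For b), let $l$ be the largest power of two not exceeding $\min\{n,1/(2\delta)\}$. Let $g$ be the staircase with $l$ steps of equal length and heights $(2i-1)/(2l)$. Adding $\pm\delta$ on each step gives functions in the class. Lemma 2 with $N=1$ yields the same bound.

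*In the second step* we construct, for a) and b), an estimate which satisfies
$$\mathbf E\|\hat m-m\|^2\le(1-w)\,\mathbf E\|g-m\|^2+\tfrac34w\delta^2,\qquad w\asymp n\delta^2/D,\tag{10}$$
for all $m\in\mathcal F$ and all $g$ independent of $\xi$. This implies $\Delta\ge w\delta^2/4$. Projection onto $\mathcal F$ does not increase the error of $g$, so we assume $g\in\mathcal F$. We condition on $g$ and put $v=m-g$.

For a), let $s=\min\{q,2\}$. Then $\|v_{[j]}\|\le\|v_{[j]}\|_{\ell_s}\le c2^{-j(p-\nu)}$. For a large constant $B$ set
$$j_0=\min\{\log_2n,\lceil\log_2(BD)\rceil\},\qquad t_j=2\varepsilon\sqrt{(j-j_0)_+}.$$
Let $h$ denote soft thresholding at $t_j$ on level $j$, and put $\hat m=g+wh(Y-g)$. This is (2) with a weighted $\ell_1$ penalty.

Since $h$ is 1-Lipschitz and $\mathbf E(|\xi_1|-t)_+^2\le e^{-t^2/2}$,
$$\mathbf E\|h(v+\varepsilon\xi)\|^2\le2\|v\|^2+c\varepsilon^22^{j_0}.\tag{11}$$
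On level $j$, the mean of a thresholded coordinate is an odd, nondecreasing, 1-Lipschitz function of $v_i$, and it differs from $v_i$ by at most $t_j$. Hence
$$\mathbf E\langle v,h(v+\varepsilon\xi)\rangle\ge\|v\|^2-Q,\qquad Q=\sum_{j>j_0}\ \sum_{2^{j-1}<i\le2^j}|v_i|\min\{|v_i|,t_j\}.\tag{12}$$

We claim that $Q\le\delta^2/4$ for large $B$. If $j_0=\log_2n$, then $Q=0$. Otherwise $D^{-(p-\nu)}=\delta k^\nu$. For $k=1$ we have
$$Q\le\sum_{j>j_0}\|v_{[j]}\|^2\le cB^{-2(p-\nu)}\delta^2.$$
For $k=n\delta^2$ we bound each summand by $|v_i|^st_j^{2-s}$. Using $s\nu=1-s/2$, we get
$$Q\le c\,\varepsilon^{2-s}(BD)^{-s(p-\nu)}\le cB^{-s(p-\nu)}\delta^2.$$
This proves the claim.

For $w\le1/2$, (11) and (12) now bound the conditional risk by
$$(1-w)\|v\|^2+w\delta^2/2+cw^2D/n.$$
Taking $w$ to be a small multiple of $n\delta^2/D\le1$ gives (10).

For b), take $P$ from Lemma 3 and $\hat m=g+9wP(Y-g)$ with $9w\le1$. The conditional risk is at most
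$$\|v\|^2-9w\|Pv\|^2+cw^2D/n\le(1-w)\|v\|^2+w\delta^2/2+cw^2D/n,$$
and (10) follows in the same way.

*In the third step* we prove c). Put $b_i=(1-(i/d)^{2p})_+$. By continuity we can choose real $d,\lambda>0$ with
$$\lambda\sum_ib_i=\delta^2,\qquad\lambda\sum_ii^{2p}b_i=1.$$
Riemann sums give
$$d^{2p}\sim(4p+1)/\delta^2,\qquad H:=\lambda^2\sum_ib_i^2\sim\kappa_p\delta^{4+1/p}.$$
Our assumptions imply $d=o(n)$ and $w:=\lambda/\varepsilon^2\to0$.

Take $g=0$ and $m_i=\pm\sqrt{\lambda b_i}$ with independent uniform signs. Then $m\in\mathcal E_p$ and $\|m\|=\delta$. The posterior mean of $m_i$ is $|m_i|\tanh(|m_i|Y_i/\varepsilon^2)$. Since $|\tanh u|\le|u|$, the posterior mean vector has expected squared norm at most $(1+w)H/\varepsilon^2$. Hence $\Delta\le(1+w)H/\varepsilon^2$.

Conversely, put $\mu_i=2w(1-b_i)$, $a_i=1-wb_i-\mu_i$ and $\hat m_i=a_ig_i+wb_iY_i$. Then
$$\hat m_i-m_i=a_i(g_i-m_i)-\mu_im_i+wb_i\varepsilon\xi_i.$$
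By the Cauchy–Schwarz inequality and $a_i(a_i+\mu_i)\le(1-w)^2$,
$$\big(a_i(g_i-m_i)-\mu_im_i\big)^2\le(1-w)^2(g_i-m_i)^2+\mu_im_i^2.$$
For $m\in\mathcal E_p$ we have $\sum_i\mu_im_i^2\le2wd^{-2p}$. Moreover,
$$d^{-2p}=\lambda\sum_ib_i(1-b_i)=\delta^2-H/\lambda.$$
The risk is therefore at most
$$(1-w)^2\delta^2+2w(\delta^2-H/\lambda)+H/\varepsilon^2=\delta^2+w^2\delta^2-H/\varepsilon^2.$$
Since $H/\varepsilon^2\asymp w\delta^2$, the middle term is negligible. □

### 4.4 Proof of Theorem 3

For a) and b), let $u_1=n^{-2p/(2p+1)}$ and define $\tau(u)=D(\sqrt u)/(nu)$ for $0<u\le u_1$. Then $\tau$ is continuous, $u\tau(u)$ is nonincreasing, and $\tau(u_1)=1$. Let $u_T$ solve $\tau(u_T)=T$. Since $D$ is a minimum of three powers of $\delta$, direct calculation shows that $u_T$ is the right-hand side of (5), with $p=1$ and $\nu=0$ in case b).

By Theorem 2, $R(u)\ge u(1-c_2/\tau(u))$ for some $c_2\ge1$. Thus $R(u)\ge u(1-1/(2T))$ for all $u\le u_T/(2c_2)$. Since $R$ is nondecreasing and $r_1\ge R(u)$ for every $u$,
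$$r_T\ge\frac{u_T}{2c_2}\Big(1-\frac1{2T}\Big)^T\ge\frac{u_T}{4c_2}.$$

For the upper bound we use the classical bound $r_1\le cu_1$ for Besov bodies (Donoho and Johnstone (1998)). It also covers b), because that class lies in a class of type $(1,1)$. By (10),
$$R(u')\le(1-c/\tau(u))\,u'\qquad\text{for }u\le u_1\text{ and }u'\ge u.$$
So a bounded number of steps brings $r_t$ below $u_1$, and at most $c\tau(u)$ steps bring it from $2u$ to $u$.

Since $\tau(2u)\le\tau(u)/2$, summation shows that $r_T\le u$ whenever $u=2^{-l}u_1$ and $T\ge c_3\tau(u)$, for some $c_3\ge1$. The last condition holds if $u\ge c_3u_T$. Taking the smallest such $u$ gives $r_T\le2c_3u_T$. If there is no such $u$, then $r_T\le r_1\le cu_T$. This proves a) and b).

For c), put $a=1+1/(2p)$. By a), Theorem 2 c) applies to $\delta^2=r_t$ uniformly for $\sqrt T\le t\le T$, and $r_{t+1}/r_t\to1$ uniformly in this range. Hence
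$$r_{t+1}^{-a}-r_t^{-a}=(1+o(1))\,a\kappa_p/\varepsilon^2.$$
At $t=\lceil\sqrt T\rceil$ we have $r_t^{-a}=O(\sqrt T/\varepsilon^2)$. It follows that $r_T^{-a}\sim a\kappa_pT/\varepsilon^2$.

By Pinsker (1980), the minimax risk $r$ on $\mathcal E_p$ at noise variance $\varepsilon^2/T'$, with $T'\asymp T$, satisfies
$$r^{-a}\sim\frac{p+1}{p}(2p+1)^{-1/(2p)}\,\frac{T'}{\varepsilon^2}.$$
The two expressions agree for $T'=\eta_pT$. □

### 4.5 Proof of Theorem 4

Put $\gamma=4/(2+\alpha)\in(1,2)$. The right-hand side of (7) has order $\varepsilon^\gamma T^{1-\gamma}$.

**a)** For $g\in\mathcal F$ let $Z_r=\sup\{\langle\xi,f-g\rangle:f\in\mathcal F,\ \|f-g\|\le r\}$. Dudley's entropy bound and the Gaussian Poincaré inequality give $\mathbf EZ_r\le cr^{1-\alpha/2}$ and $\operatorname{Var}Z_r\le r^2$. By convexity,
$$\langle\xi,f-g\rangle\le Z_r\max\{1,\|f-g\|/r\}\qquad(f\in\mathcal F).$$
For $0<u\le\sigma$, the choice $r^2=u^\gamma$ therefore yields
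$$\mathbf E\sup_{f\in\mathcal F}\Big(2u\langle\xi,f-g\rangle-\tfrac12\|f-g\|^2\Big)\le2u\mathbf EZ_r+\frac{2u^2}{r^2}\mathbf EZ_r^2\le cu^\gamma.\tag{13}$$

Let $\hat m$ be the projection of $(1-w)g+wY$ onto $\mathcal F$. The variational inequality for the projection gives
$$\|\hat m-m\|^2\le(1-w)\langle g-m,\hat m-m\rangle+w\varepsilon\langle\xi,\hat m-m\rangle.$$
Equivalently,
$$(1+w)\|\hat m-m\|^2\le(1-w)\|g-m\|^2-(1-w)\|\hat m-g\|^2+2w\varepsilon\langle\xi,\hat m-m\rangle.$$
Since $\mathbf E\langle\xi,g-m\rangle=0$, (13) implies for $w\le1/2$ that
$$(1+w)\,\mathbf E\|\hat m-m\|^2\le(1-w)\,\mathbf E\|g-m\|^2+c(w\varepsilon)^\gamma.\tag{14}$$

Let $a_t=\mathbf E\|\hat m_t-m\|^2$. For $w=1$, the variational inequality and (13), centered at $m$, give $a_1\le c\varepsilon^\gamma$. For $t\ge2$, (14) gives
$$t(t+1)a_t\le(t-1)t\,a_{t-1}+c\varepsilon^\gamma t^{2-\gamma}.$$
Summation proves (7). After projecting $g$ onto $\mathcal F$, (14) holds for arbitrary artificial data. So the same recursion bounds $r_t$.

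**b)** Put $y_t=(1-w_t)\hat m_{t-1}+w_tY^{(t)}$. The projection onto $\mathcal E_p$ has the form
$$\hat m_{t,i}=\frac{y_{t,i}}{1+\lambda_ti^{2p}},\qquad\lambda_t\ge0.$$
We show that fresh noise at high frequencies forces $\lambda_t$ to be large, and that this erases a signal at a lower frequency.

Call $t$ *heavy* if $w_t\ge1/(100T)$. For heavy $t$ let $d_t=\lceil6(w_t\varepsilon)^{-2/(2p+1)}\rceil$. If $c_0$ is small, then $2d_t\le n$.

Given the past, the $y_{t,i}$ are independent normal variables with variance $w_t^2\varepsilon^2$. Each has modulus at least $w_t\varepsilon/2$ with probability at least $0.6$. By Hoeffding's inequality, with probability at least $1-e^{-d_t/50}$ this happens for at least half of the indices $d_t<i\le2d_t$. The constraint $\hat m_t\in\mathcal E_p$ then gives
$$\big(1+\lambda_t(2d_t)^{2p}\big)^2\ge d_t^{2p+1}w_t^2\varepsilon^2/8\ge4.$$
Since $d_t\ge cn^{1/(2p+1)}$, a union bound shows that, with probability at least $3/4$,
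$$\lambda_t\ge c_4(w_t\varepsilon)^\gamma\qquad\text{for all heavy }t\le T.\tag{15}$$

Let $K$ be the smallest index with $K^{-2p}\le c_5\varepsilon^\gamma T^{1-\gamma}$, where $c_5$ is a small constant. For large $n$ we have $K\le n$. Put $b=K^{-p}$ and $m=be_K\in\mathcal E_p$, so that $b^2\asymp\varepsilon^\gamma T^{1-\gamma}$.

Set $\mu_t=c_4(w_t\varepsilon)^\gamma/b^2$ for heavy $t$, and $\mu_t=0$ otherwise. Define $z_0=0$ and
$$z_t=\frac{(1-w_t)z_{t-1}+w_tY_K^{(t)}}{1+\max\{\lambda_t/b^2,\mu_t\}}.$$
On the event (15), $z_T=\hat m_{T,K}$. Independence of the new noise and convexity give
$$\mathbf Ez_t^2\le\frac{\mathbf Ez_{t-1}^2+w_tb^2+w_t^2\varepsilon^2}{1+\mu_t}.$$

For heavy $t$,
$$w_tb^2+w_t^2\varepsilon^2\le(100c_5+\varepsilon^{2-\gamma})(w_t\varepsilon)^\gamma\le\mu_tb^2/100$$
if $c_5$ is small and $n$ is large. Hence $\mathbf Ez_t^2\le\max\{\mathbf Ez_{t-1}^2,b^2/100\}$. All other steps together increase the second moment by at most $b^2/100+\varepsilon^2/T\le b^2/50$.

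Thus $\mathbf Ez_T^2\le0.03\,b^2$, and $\mathbf P\{z_T>b/2\}\le0.12$. Together with (15), this shows that $\|\hat m_T-m\|\ge b/2$ with probability at least $1/2$. □

## Appendix: Proof of Lemma 3

Here subscripts denote values at design points. Extend $g$ by $g_i=-1$ for $i<1$ and $g_i=2$ for $i>n$. For a dyadic interval $I\subseteq\{1,\dots,n\}$, let $5I$ be the concentric interval of five times its length, and let $\omega(I)$ be the oscillation of $g$ on $5I$. Let $\zeta$ be a small constant multiple of $\delta$.

Call $I$ *rough* if $|I|\ge2$ and $|I|\,\omega(I)^2>n\zeta^3$. Parents of rough intervals are rough. Hence the maximal dyadic intervals which are not rough form a partition. We call them *cells*, and we let $P$ be the projection which averages over cells.

For intervals of a fixed length $\ell$ we have $\sum_I\omega(I)\le15$. So at most
$$\min\Big\{\frac n\ell,\ 15\sqrt{\frac{\ell}{n\zeta^3}}\Big\}$$
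of them are rough. Summing over dyadic $\ell$ shows that there are at most $c/\zeta$ cells. This gives the bound on the rank of $P$.

If $I$ is a cell with $|I|\ge2$, an adjacent dyadic interval $I'$ of length $|I|/2$ satisfies $5I'\subseteq5I$ and is therefore not rough. Consequently the lengths of adjacent cells differ by a factor of at most two.

Put $v=m-g$, and let $\bar v_I$ be its average on $I$. We distinguish three kinds of cells.

1. If $|I|=1$, then $\sum_{i\in I}v_i^2=|I|\bar v_I^2$.

2. If $|I|\ge2$ and $5I\not\subseteq\{1,\dots,n\}$, then $\omega(I)\ge1$. Hence $\sum_{i\in I}v_i^2\le|I|\le n\zeta^3$.

3. Otherwise the neighboring cells $I^-$ and $I^+$ exist and lie in $5I$. Monotonicity of $m$ gives
$$\bar v_{I^-}-\omega(I)\le v_i\le\bar v_{I^+}+\omega(I)\qquad(i\in I),$$
and therefore
$$\sum_{i\in I}v_i^2\le4|I^-|\bar v_{I^-}^2+4|I^+|\bar v_{I^+}^2+2n\zeta^3.$$

Each cell has at most two neighbors. Summing over cells and dividing by $n$, we obtain $\|v\|^2\le9\|Pv\|^2+c\zeta^2$. The last term is at most $\delta^2/2$ if $\zeta/\delta$ is small enough. □
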